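# SOS LOWER BOUND FOR EXACT INDUCED SUBGRAPH ISOMORPHISM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Sum-of-Squares (SoS) degree lower bound for refuting that a pattern graph $H$ is an induced subgraph of $G\sim G(n,1/2)$. The formulation is exact, with one equality axiom for each vertex of $H$. Pang's lower bound for exact planted clique concerns the complete pattern, and necessarily stops at about $\sqrt n$ vertices. We show that for an independent pattern $H\sim G(k,1/2)$, degree $\Omega(\epsilon^2\log n)$ is necessary with high probability whenever $k\le n^{1-\epsilon}$. For fixed $\epsilon<1/2$ and $k\ge n^{1-\epsilon}$, degree $(2\epsilon+o(1))\log_2 n$ suffices. The lower bound extends to $H\sim G(k,q)$ if also $|2q-1|k\le n^{1/2-\epsilon}$, where the exponent $1/2$ is optimal, and to every pattern on at most $n^{1/2-\epsilon}$ vertices.

The lower bounds come from a deterministic sufficient condition on the graph matrix norms of $H$ and $G$. Its proof replaces recursive factorization by inclusion–exclusion and one linear equation.

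## 1. Introduction

How hard is it to certify that one random graph does not occur inside another? For independent $H\sim G(k,1/2)$ and $G\sim G(n,1/2)$, induced copies of $H$ in $G$ disappear at $k=2\log n+O(1)$ [CD23]. (Logarithms are to base 2.) Such pairs are used as hard instances for subgraph solvers [MPST18]. We show that low-degree SoS fails to certify the absence of a copy until $k$ is almost $n$.

We identify a graph with its sign matrix, which has entry $1$ on edges, $-1$ on non-edges and $0$ on the diagonal.

**Definition 1.1.** For graphs $H$ on $[k]$ and $G$ on $[n]$, the system $\mathrm{Ind}(H,G)$ has variables $x_{iv}$ ($i\in[k]$, $v\in[n]$) and the following **axioms**.

- (Boolean) $x_{iv}^2=x_{iv}$.
- (Conflict) $x_{iv}x_{jw}=0$ for distinct pairs $(i,v),(j,w)$ with $i=j$, or $v=w$, or $H_{ij}\ne G_{vw}$.
- (Totality) $\sum_v x_{iv}=1$ for every $i$.

**Definition 1.2.** Let $d$ be even. A **degree-$d$ pseudo-expectation** is a linear functional $\widetilde E$ on polynomials of degree at most $d$ such that $\widetilde E1=1$, $\widetilde Ef^2\ge0$ whenever $\deg f\le d/2$, and $\widetilde E(pq)=0$ whenever $q=0$ is an axiom and $\deg p+\deg q\le d$.

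For Boolean systems, such a functional exists if and only if there is no degree-$d$ SoS refutation (see [AH19]). For $H=K_\omega$, the sums $x_v=\sum_i x_{iv}$ satisfy the Exact Clique axioms of [Pan21], including $\sum_vx_v=\omega$.

### 1.1. Previous work

Barak et al. [BHK+19] proved degree $\Omega(\epsilon^2\log n)$ for cliques of size $n^{1/2-\epsilon}$, without the size axiom. Pang [Pan21] obtained $\Omega(\epsilon^2\log n/\log\log n)$ with it. At degree four, the exact problem is now known to be feasible up to size $\Omega(\sqrt n)$ [XFQT26]. Related lower bounds concern CSPs with hard constraints [KOS18] and coloring [PX25].

For graph isomorphism, linear degree lower bounds are known on graphs built from 3XOR instances [OWWZ14]. For random graphs, there is work on detecting an arbitrary planted subgraph [EH25] and on finding common induced subgraphs online [GRS26]. We know of no earlier SoS lower bound for induced containment of one independent random graph in another.

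The direct reduction to clique cannot pass $\sqrt n$. It splits $[n]$ into $k$ blocks and flips edges between blocks according to $H$. The result is a $k$-partite clique instance, which eigenvalues refute when $k\gg\sqrt n$.

### 1.2. Results of the paper

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$ and $0\le\theta\le1$, both possibly depending on $n$, and suppose*
$$k\le n^{1-\epsilon},\qquad \theta k\le n^{1/2-\epsilon}.$$
*Let $H$ be a random graph on $[k]$ with independent edges, each having probability within $\theta/2$ of $1/2$. Let $G\sim G(n,1/2)$ be independent of $H$. With probability at least $1-3n^{-\log n}$, $\mathrm{Ind}(H,G)$ has no SoS refutation of even degree $2\le d\le c\epsilon^2\log n$.*

*With the same probability over $G$, this conclusion holds simultaneously for all graphs $H$ on at most $n^{1/2-\epsilon}$ vertices.*

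The main case is $\theta=0$, where degree $d$ fails for random patterns up to size $n/2^{O(\sqrt{d\log n})}$. The case $H=K_\omega$ contains Pang's degree bound for integer $\omega$, without its $\log\log n$ loss.

The largest common induced subgraph of two independent copies of $G(n,1/2)$ has $(4+o(1))\log n$ vertices with high probability (w.h.p.) [CD23]. Encode the existence of one of size $k$ by the Boolean and Conflict axioms on $[n]\times[n]$, together with $\sum_{i,v}x_{iv}=k$. Applying Theorem 1 to $k$ vertices of the first graph, and setting the other variables to zero, gives the following.

**Corollary 1.1.** *For $k=\lfloor n^{1-\epsilon}\rfloor$, w.h.p. this system has no refutation of even degree $2\le d\le c\epsilon^2\log n$.*

Randomness enters Theorem 1 through one parameter, defined using the graph matrices of [AMP16].

**Definition 1.3.** A **shape** $\alpha=(F,U,V)$ is a graph $F$ with two tuples $U,V$, each of distinct vertices, and no isolated vertex outside $U\cup V$. Let $|\alpha|$ be its number of vertices. Let $s(\alpha)$ be the maximum number of vertex-disjoint $U$–$V$ paths, one-vertex paths included. For a graph $X$, put
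$$M_\alpha(X)[\mathbf u,\mathbf v]=\sum_{\substack{\phi:V(F)\hookrightarrow V(X)\\ \phi(U)=\mathbf u,\ \phi(V)=\mathbf v}}\ \prod_{ab\in E(F)}X_{\phi(a)\phi(b)}.$$
Let $\lambda_t(X)$ be the least $\lambda$ such that $\|M_\alpha(X)\|\le\lambda^{|\alpha|-s(\alpha)}$ for all shapes with $|\alpha|\le t$.

The one-vertex and one-edge shapes show that $\lambda_t(X)\ge\max\{\sqrt{|V(X)|},\|X\|\}$ for $t\ge2$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $H,G$ be any graphs on $k\ge1$ and $n$ vertices. Let $0<\epsilon\le1$, let $d$ be even with $2\le d\le c_0\epsilon^2\log n$, and put $\tau=\lceil20d/\epsilon\rceil$. If*
$$\lambda_{2\tau}(H)\,\lambda_{2\tau}(G)\le n^{1-\epsilon},$$
*then $\mathrm{Ind}(H,G)$ has a degree-$d$ pseudo-expectation.*

The last theorem limits further improvement.

**Theorem 3.** *Let $G\sim G(n,1/2)$ be independent of $H$. W.h.p. $\mathrm{Ind}(H,G)$ has a refutation of the following degree.*

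1. *Degree $2$, if $H\sim G(k,q)$ and $|2q-1|k\ge3\sqrt n$.*
2. *Degree $2\epsilon\log n+O(\log\log n)$, if $H\sim G(k,1/2)$, $k\ge n^{1-\epsilon}$ and $0<\epsilon<1/2$ is fixed.*
3. *Degree $O(1/\epsilon)$, if $0<\epsilon<1/2$ is fixed, $k=2^m\ge n^{1/2+\epsilon}$, and $H_{ij}=(-1)^{\langle i,j\rangle}$ for distinct $i,j\in\mathbb F_2^m$.*

The last pattern has $\|H\|\le\sqrt k+1$. So the parameter $\lambda$ in Theorem 2 cannot be replaced by the spectral norm.

## 2. Key technical ideas

### 2.1. Passing $\sqrt n$

We use pseudo-calibration [BHK+19] with a uniformly random injection of $H$ into $G$. The moment matrix is then a sum of matrices $M_\alpha(H)\otimes M_\alpha(G)$, with a factor of about $1/n$ for each vertex of $\alpha$. Each vertex beyond a minimum separator therefore costs $\lambda(H)\lambda(G)/n$. This is about $k/\sqrt n$ for a clique, but only about $\sqrt{k/n}$ for a random pattern.

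### 2.2. Marks

As in [BHK+19], each term splits into left, middle and right parts, which must be disjoint. In [BHK+19, Pan21], their intersections are handled by recursive factorization.

We impose disjointness by inclusion–exclusion. For a polynomial $f$, this expresses the value at $f^2$ as a quadratic form in quantities $\ell(S,Z)$. Here $\ell(S,Z)$ sums the left parts that end at $S$ and use every element of a set $Z$ of *marks*. The leading term is
$$\sum_{S,Z}(-1)^{|Z|}\mu_{|S|}\,\ell(S,Z)^2$$
with positive weights $\mu_s$. It remains to show that the part with $Z\ne\emptyset$ is small.

For $H=K_\omega$, our calibration gives the coefficients in [Pan21, Remark 3.2], which were set aside there because they are not multiplicative. Marks also handle this difficulty.

### 2.3. The hard constraints

A left part with a mark splits again, at a separator with exactly one more vertex. This gives a linear equation for the marked part of $\ell$. Its only large term is a nilpotent averaging operator. After we subtract suitable multiples of the Totality axioms from $f$, that operator annihilates the unmarked part. The marked part is then forced to be small.

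### 2.4. Structure of the paper

Sections 3–6 prove Theorem 2. Section 7 deduces Theorem 1, and Section 8 proves Theorem 3.

**Notation.** We write $(n)_t=n(n-1)\cdots(n-t+1)$ and $S+a=S\cup\{a\}$. The unweighted Euclidean norm is $\|\cdot\|_2$. Disjoint paths are vertex-disjoint.

**Parameter regime.** In Sections 3–6 we assume the hypotheses of Theorem 2 and put
$$\delta=n^{-\epsilon/2},\qquad \mu_s=2^{\binom s2}n^{-s},\qquad g(t)=n^t/(n)_t.$$
All constants in $O(\cdot)$ are absolute. We have $2^\tau\le\delta^{-42c_0}$ and $\delta\le2^{-1/c_0}$. Taking $c_0$ small therefore makes every quantity $2^{O(\tau)}\delta$ below as small as needed. Also,
$$\sqrt{k/n}\le\delta,\qquad\lambda_{2\tau}(G)\le\delta n,\qquad\delta^{\tau-d}\le n^{-9d}.\tag{2.1}$$
Finally, $\mu_s\le1$ for $s\le d$, and $1\le g(t)\le2$ for $t\le4\tau$.

## 3. Pseudo-expectations

### 3.1. The calibrated functional

Call elements of $[k]$ **sites** and elements of $[n]$ **values**, and regard these two sets as disjoint. A **point** is a pair $(i,v)$. A **matching** is a set $A$ of points with distinct sites and distinct values. Its **footprint** $\overline A$ is the set of sites and values it uses.

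For a set $T$ of pairs of points in a matching, let
$$\chi_T=\prod_{\{(i,v),(j,w)\}\in T}H_{ij}G_{vw}.$$
A matching is **valid** if $H_{ij}=G_{vw}$ for all its pairs. For a matching $A$ of size $s$,
$$n^{-s}\sum_{T\subseteq\binom A2}\chi_T=\mu_s\cdot1[A\text{ is valid}].\tag{3.1}$$
We always reduce modulo the Boolean and Conflict axioms. A polynomial is thus a sum $f=\sum_Af(A)x_A$ over valid $A$, where $x_A=\prod_{a\in A}x_a$.

**Definition 3.1.** A **ribbon** $\mathcal R=(A,B;T)$ consists of two sets of points $A,B$, called its sides, and a set $T$ of edges between points, such that $W=A\cup B\cup V(T)$ is a matching. Its size is $|\mathcal R|=|W|$ and its footprint is $\overline{\mathcal R}=\overline W$. For $|A\cup B|\le d$, set
$$\mathcal L(x_Ax_B)=\sum_{\mathcal R=(A,B;T),\ |\mathcal R|\le\tau}\frac{\chi_T}{(n)_{|\mathcal R|}}.\tag{3.2}$$

The sum depends only on $A\cup B$. By (3.1), it vanishes unless $A\cup B$ is valid. So $\mathcal L$ respects the Boolean and Conflict axioms.

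### 3.2. Harmonic decomposition

For $I\subseteq[k]$ with $|I|\le d$, let $\Omega_I$ be the set of valid matchings with site set $I$. Put
$$\langle p,p'\rangle_I=\mu_{|I|}\sum_{A\in\Omega_I}p(A)p'(A).$$
If $J\subseteq I$, a function on $\Omega_J$ is also a function on $\Omega_I$, by restricting its argument.

Call $h:\Omega_J\to\mathbb R$ **harmonic** if $\sum_vh(S+(i,v))=0$ for all $i\in J$ and $S\in\Omega_{J-i}$, where the sum is over valid extensions. The next lemma is an approximate Efron–Stein decomposition, of the kind known for high-dimensional expanders [GLL22].

**Lemma 3.1.** *Every $p:\Omega_I\to\mathbb R$ is uniquely a sum $\sum_{J\subseteq I}h_J$ with $h_J$ harmonic on $\Omega_J$. Moreover, $\sum_J\|h_J\|_J^2\le2^{d+1}\|p\|_I^2$.*

*Proof.* The orthogonal complement of the harmonic functions on $\Omega_I$ is spanned by functions on the sets $\Omega_{I-i}$. Existence follows by induction. It remains to prove the inequality, which implies uniqueness.

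Let $S$ be valid, $|S|<d$, and let $i\notin\overline S$ be a site. Then
$$\frac{2^{|S|}}n\,\#\{v:S+(i,v)\text{ valid}\}=\frac1n\sum_{v\notin\overline S}\prod_{(j,w)\in S}(1+H_{ij}G_{vw})\in[\tfrac12,2].\tag{3.3}$$
Indeed, each nonconstant term of the product sums, up to sign, to an entry of some $M_\alpha(G)$ with $|\alpha|-s(\alpha)=1$. It is thus at most $\delta n$ in absolute value. Consequently
$$2^{-d}\|h\|_J^2\le\|h\|_I^2\le2^d\|h\|_J^2\qquad(h:\Omega_J\to\mathbb R).\tag{3.4}$$

Let $h,h'$ be harmonic on $\Omega_J,\Omega_{J'}$, with $i\in J\setminus J'$. For $J\subseteq K\subseteq I$ and $S\in\Omega_{K-i}$, let $b_S(v)=2^{|S|}h(S+(i,v))$ on valid extensions, and $b_S(v)=0$ otherwise. Put $\psi_K(S)=\frac1n\sum_vb_S(v)$. Then $\psi_J=0$, and
$$\psi_{K+j}(S+(j,w))=\psi_K(S)+\tfrac1n\big((H_{ij}G-\mathrm{Id})b_S\big)(w).$$
We have $\|H_{ij}G-\mathrm{Id}\|\le2\delta n$ and $\sum_S\mu_{|S|}\|b_S\|_2^2/n\le4^d\|h\|_J^2$. So the last term has norm at most $2^{O(d)}\delta\|h\|_J$.

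Adding sites one at a time and using (3.4) gives $\|\psi_I\|_{I-i}\le2^{O(d)}\delta\|h\|_J$. Hence
$$|\langle h,h'\rangle_I|=|\langle\psi_I,h'\rangle_{I-i}|\le2^{O(d)}\delta\|h\|_J\|h'\|_{J'}.$$
Therefore $\|\sum_Jh_J\|_I^2\ge(2^{-d}-2^{O(d)}\delta)\sum_J\|h_J\|_J^2$, which suffices. □

### 3.3. The exact functional

Write $[p]_I=\sum_{A\in\Omega_I}p(A)x_A$.

**Definition 3.2.** For $p=\sum_Jh_J$ as in Lemma 3.1, set
$$\widetilde E[p]_I=\sum_{J\subseteq I}\mathcal L[h_J]_J.$$

For $|I|<d$ and any site $i$, we have $[p]_I\sum_vx_{iv}=[p]_{I+i}$. By uniqueness, $p$ has the same decomposition on $\Omega_{I+i}$ as on $\Omega_I$. So $\widetilde E$ respects all the axioms exactly. We will prove that it is positive semidefinite (PSD) and then normalize it.

## 4. Some preparation

### 4.1. Norms of ribbon families

Order the points of each side of a ribbon by site. Two ribbons are **isomorphic** if some bijection of their points preserves the edges and both ordered sides.

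**Lemma 4.1.** *Let $s<t\le2\tau$. Let $\mathcal F$ be an isomorphism-closed family of ribbons of size $t$, each containing $s$ disjoint paths between its sides. For all real functions $u,u'$,*
$$\Big|\sum_{\mathcal R=(A,B;T)\in\mathcal F}n^{-t}\chi_T\sum_{Y,Y'\subseteq\overline{\mathcal R}}u(A,Y)\,u'(B,Y')\Big|\le\mu_s\,\delta^{t-s}\|u\|_2\|u'\|_2.$$

*Proof.* Number the points by $[t]$: first $A$ in order, then $B\setminus A$ in order, then the rest arbitrarily. We average over the last choice.

Record the resulting shape $(F,U,V)$, where $U,V$ list $A,B$ in order. Also record the sets $X_1,X_2\subseteq[t]$ of points whose site, respectively value, lies in $Y$, and the corresponding sets $X_1',X_2'$ for $Y'$. The pair $(U,V)$ is determined by two binary strings, which indicate the common points in $A$ and in $B$. So there are at most $2^{\binom t2+6t+2}$ records.

The terms with a given record correspond to all pairs of injections $[t]\to[k]$ and $[t]\to[n]$ in which the first is increasing along $U$ and along $V$. Their sum is
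$$n^{-t}\,\hat u^\top\big(M_{\alpha_1}(H)\otimes M_{\alpha_2}(G)\big)\hat u',\qquad\alpha_l=(F,U\cup X_l,V\cup X_l').$$
Here a row index determines $(A,Y)$. The entry of $\hat u$ is $u(A,Y)$ if the sites increase along $U$, and is zero otherwise. Since $|A|\ge s$, each $(A,Y)$ comes from at most $((t-s)!)^2$ row indices. Thus $\|\hat u\|_2\le t^{t-s}\|u\|_2$, and likewise for $\hat u'$.

Both shapes have $s(\alpha_l)\ge s$, so the tensor product has norm at most $n^{(1-\epsilon)(t-s)}$. As $\binom t2\le\binom s2+t(t-s)$, the total is at most
$$\mu_s(2^{11t}n^{-\epsilon})^{t-s}\|u\|_2\|u'\|_2.$$
Finally, $2^{11t}n^{-\epsilon}\le\delta$. □

### 4.2. The correction is negligible

A small correction to a pseudo-calibrated functional was also used to restore equalities in [GJJ+20].

**Lemma 4.2.** *For valid $A$ with $|A|\le d$, we have $|\widetilde Ex_A-\mathcal Lx_A|\le n^{-8d}$.*

*Proof.* Let $B$ be valid, $|B|<d$, and let $i\notin\overline B$ be a site. We compare $\mathcal Lx_B$ with $\sum_v\mathcal Lx_{B+(i,v)}$.

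A ribbon $(B,B;T)$ that uses site $i$ contributes equally to both. One of size $t<\tau$ that avoids $i$ extends in $n-t$ ways, and $(n-t)/(n)_{t+1}=1/(n)_t$. So the difference is the sum over ribbons of size $\tau$ that avoid $i$.

Apply Lemma 4.1 to ribbons of size $\tau$ whose sides coincide and have size $|B|$. Take $u(B,\emptyset)=u'(B,\emptyset)=1$, $u(B,\{i\})=-1$, and all other entries zero. By (2.1),
$$\Big|\mathcal Lx_B-\sum_v\mathcal Lx_{B+(i,v)}\Big|\le3\mu_{|B|}n^{-9d}.$$

Now write the indicator of $A\in\Omega_I$ as $\sum_Jh_J$. Lemma 3.1 gives $\|h_J\|_J\le2^{O(d)}$. For $J\subseteq K\subsetneq I$ and $i\in I\setminus K$, Cauchy–Schwarz and (3.4) give
$$|\mathcal L[h_J]_K-\mathcal L[h_J]_{K+i}|\le3n^{-9d}\|1\|_K\|h_J\|_K\le2^{O(d)}n^{-9d}.$$
Telescope from $J$ to $I$ and sum over $J$. □

### 4.3. Some notions on graphs

In a ribbon with first side $A$, a set $X$ of points is **linked** if there are $|X|$ disjoint paths from $A$ to $X$.

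**Definition 4.1.** A ribbon $(A,S;T)$ is **left** if $S$ is linked and $S+b$ is linked for each of its other points $b$. These other points form its **interior**. It is **reduced** if no edge lies inside $S$. A ribbon $(S,S';T)$ is **middle** if $|S|=|S'|$ and $S'$ is linked.

Whether $X$ is linked does not depend on the edges inside $A$ or inside $X$. So being left or middle does not depend on the edges inside either side.

The next lemma is the one-sided form of the canonical decomposition of [BHK+19]. Let $R(X)$ be the set of points reachable from $A$ by paths avoiding $X$. We use Menger's theorem and the following fact [Esc72]: there is a *leftmost* minimum $A$–$B$ vertex separator $S$, satisfying $R(S)\subseteq R(X)$ for every minimum separator $X$.

**Lemma 4.3.** *Taking the union of edge sets is a bijection onto the ribbons $(A,B;T)$ from the pairs consisting of*

- *a reduced left ribbon $(A,S;T_1)$, and*
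- *a ribbon $(S,B;T_2)$ with $|S|$ disjoint paths between its sides, whose footprint avoids that of the interior of the first.*

*A set of points of the second ribbon is linked there if and only if it is linked in the union.*

*Proof.* Given $(A,B;T)$, let $S$ be the leftmost minimum separator and let $T_1$ consist of the edges meeting $R(S)$. Take $|S|$ disjoint $A$–$B$ paths. Each meets $S$ once, lies in $R(S)$ before that, and avoids $R(S)$ afterwards. This gives $|S|$ disjoint paths in each part.

Suppose $S+b$ is not linked in the first part, for some $b\in R(S)$. Then a set $X$ with $|X|\le|S|$ separates $A$ from $S+b$ there. This $X$ is a minimum $A$–$B$ separator, so it avoids $R(S)$. But a path inside $R(S)$ reaches $b$, a contradiction.

Conversely, take a pair as in the statement. Its union is a ribbon in which $S$ is a minimum separator and $R(S)$ is the interior of the first part. Let $X$ be the leftmost minimum separator. If $b\in R(S)\setminus R(X)$, then $X$ separates $A$ from the larger linked set $S+b$, which is impossible. So $R(S)=R(X)$. A minimum separator consists of the points outside its reachable set that lie in $A$ or have a neighbor in that set. Hence $S=X$, which proves uniqueness.

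For the last assertion, prepend paths from $A$ to $S$ in one direction. In the other, keep the part of each path from its last visit to $S$. □

Apply the lemma again to the second part, with its sides exchanged. Every ribbon is then uniquely a union of
$$\text{reduced left }(A,S;T_1),\qquad\text{middle }\gamma=(S,S';T_2),\qquad\text{reduced left }(B,S';T_3).\tag{4.1}$$
The only condition on the triple is that $\overline\gamma$ and the footprints of the two interiors are pairwise disjoint.

For $a\notin S$, call a ribbon $(A,S+a;T)$ **$a$-left** if $S+b$ is linked for all its points $b\notin S$. Equivalently, $(A,S;T)$ is left and has $a$ in its interior.

**Lemma 4.4.** *Split $(A,S+a;T)$ by Lemma 4.3 into $(A,S';T_1)$ and $\gamma=(S',S+a;T_2)$. The original ribbon is $a$-left if and only if $\gamma$ is. In that case $\gamma$ is middle.*

*Proof.* For points $b$ of $\gamma$, use the last assertion of Lemma 4.3. Now suppose $\gamma$ is $a$-left and $b$ is interior to the first part. Take disjoint paths from $A$ to $S'+b$ in the first part. Continue $|S|$ of those ending in $S'$ by disjoint paths to $S$ in $\gamma$. This links $S+b$.

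Finally, $|S'|\le|S|+1$ by Lemma 4.3. Equality holds when $S+a$ is linked in $\gamma$. □

## 5. PSDness analysis, I: Factorization with marks

Let $\mathcal V$ be the space of real functions $u(S,Z)$, where $S$ is a matching and $Z$ is a set of sites and values, that vanish unless
$$S\text{ is valid},\qquad|S|\le d/2,\qquad Z\cap\overline S=\emptyset,\qquad|Z|\le2\tau.$$
Give it the inner product $\langle u,u'\rangle=\sum_{S,Z}\mu_{|S|}u(S,Z)u'(S,Z)$, with norm $\|\cdot\|$. We will often use that a set of size at most $2\tau$ is a union $Z\cup Y$ in at most $9^\tau$ ways.

Fix a polynomial $f$ of degree at most $d/2$.

**Definition 5.1.** For $0\le j\le\tau$, define $\ell_j\in\mathcal V$ on valid $S$ by
$$\ell_j(S,Z)=n^{-j}\sum f(A)\chi_T.$$
The sum is over reduced left ribbons $(A,S;T)$ whose interior has $j$ points and has footprint containing $Z$. Put $\ell=\sum_{j\le\tau}\ell_j$. Write $\ell=\ell^\circ+\ell^\bullet$ for its parts with $Z=\emptyset$ and $Z\ne\emptyset$.

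**Lemma 5.1.** *We have $\|\ell_j\|\le\|\ell_j\|_2\le d\,\delta^j\|f\|_2$ and $\|f\|_2\le2n^{d/4}\|\ell^\circ\|$.*

*Proof.* First, $\ell_0(S,Z)=f(S)1[Z=\emptyset]$. For valid $S$ of size $s$, (3.1) gives
$$\mu_s\ell_j(S,Z)=n^{-s-j}\sum f(A)\chi_T,\tag{5.1}$$
where the left ribbons are no longer required to be reduced.

For $j\ge1$, apply Lemma 4.1 with $u(A,Y)=f(A)1[Y=\emptyset]$, and with $u'$ the restriction of $\ell_j$ to $|S|=s$. This gives $\|u'\|_2\le\delta^j\|f\|_2$. Summing over $s$ proves the first claim.

It follows that $\|\ell^\circ-\ell_0\|_2\le\|f\|_2/2$. The second claim holds because $\mu_s\ge n^{-d/2}$ for $s\le d/2$. □

**Lemma 5.2.** *For every $f$ of degree at most $d/2$,*
$$\mathcal L(f^2)\ge\|\ell^\circ\|^2-2\|\ell^\bullet\|^2-2^{O(\tau)}\delta\|\ell\|^2.$$

*Proof.* **Step 1: disjointness.** For $s\le d/2$ and $m\le\tau$, define
$$Q_{s,m}(u,u')=\sum_{\gamma=(S,S';T)}n^{-s-m}\chi_T\sum_Z\sum_{Y,Y'\subseteq\overline\gamma}(-1)^{|Z|+|Y|+|Y'|}u(S,Z\cup Y)\,u'(S',Z\cup Y').$$
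Here $\gamma$ ranges over middle ribbons with sides of size $s$ and total size $s+m$.

If $m=0$, then $S=S'$ and only $Y=Y'=\emptyset$ contributes. So
$$Q_{s,0}(u,u')=\mu_s\sum_{|S|=s}\sum_Z(-1)^{|Z|}u(S,Z)u'(S,Z).\tag{5.2}$$
If $m\ge1$, apply Lemma 4.1 for each $Z$ and then Cauchy–Schwarz over $Z$. In both cases,
$$|Q_{s,m}(u,u')|\le9^\tau\delta^m\|u\|\|u'\|.\tag{5.3}$$

Let $L,L'$ be the footprints of the two interiors in (4.1). The indicator that $L,L',\overline\gamma$ are pairwise disjoint equals
$$\sum_{Z\subseteq L\cap L'}\ \sum_{Y\subseteq L\cap\overline\gamma}\ \sum_{Y'\subseteq L'\cap\overline\gamma}(-1)^{|Z|+|Y|+|Y'|}.$$
Terms with $S$ or $S'$ invalid cancel when we sum over the edges of $\gamma$ inside that side. Thus (3.2) becomes
$$\mathcal L(f^2)=\sum_{s\le d/2}\ \sum_{s+m+j+j'\le\tau}g(s+m+j+j')\,Q_{s,m}(\ell_j,\ell_{j'}).\tag{5.4}$$

Extend the inner sum to all $m,j,j'\le\tau$. By (5.3), Lemma 5.1 and (2.1), the error is at most
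$$2^{O(\tau)}\delta^{\tau-d}\|f\|_2^2\le2^{O(\tau)}\delta\|\ell\|^2.$$

**Step 2: the factor $g$.** Let $\Delta$ be the forward difference operator, and put $\ell^{[y]}=\sum_j\binom jy\ell_j$. By Newton's formula, the extended sum is
$$\sum_{s\le d/2}\ \sum_{m,y,y'\le\tau}\Delta^{y+y'}g(s+m)\,Q_{s,m}(\ell^{[y]},\ell^{[y']}).\tag{5.5}$$
An interior with $j$ points uses exactly $j$ sites. Hence
$$\ell^{[y]}(S,Z)=\sum_{Y\in\binom{[k]}y}\ell(S,Z\cup Y),\qquad\text{so}\qquad\|\ell^{[y]}\|\le3^\tau k^{y/2}\|\ell\|.$$

Expand $g(t)=\prod_{j<t}(1-j/n)^{-1}=\sum_ra_r(t)n^{-r}$. Then $0\le a_r(t)\le t^{2r}$. Also $a_0=1$ and $a_r(t+1)-a_r(t)=t\,a_{r-1}(t+1)$, so $a_r$ is a polynomial of degree at most $2r$. For $t+y\le4\tau$, this gives
$$|\Delta^yg(t)|\le2^y\sum_{r\ge y/2}(16\tau^2/n)^r\le2(8\tau/\sqrt n)^y.$$

By (2.1), a term of (5.5) has absolute value at most $2^{O(\tau)}\delta^m(8\tau\delta)^{y+y'}\|\ell\|^2$. The terms with $(m,y,y')\ne(0,0,0)$ therefore total at most $2^{O(\tau)}\delta\|\ell\|^2$ in absolute value. By (5.2) and $1\le g\le2$, the other terms total at least $\|\ell^\circ\|^2-2\|\ell^\bullet\|^2$. □

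## 6. PSDness analysis, II: Removing the marks

### 6.1. A linear equation for the marked part

Order the sites and values so that all values come first. Define $P:\mathcal V\to\mathcal V$ by
$$(Pu)(S,Z)=\frac{2^{|S|}}n\sum_vu\big(S+(z,v),\,Z-z\big),\qquad z=\min Z,$$
when $Z$ is a nonempty set of sites. Put $(Pu)(S,Z)=0$ for all other $Z$.

**Lemma 6.1.** *The operator $\mathrm{Id}-P$ is invertible, and $\|P\|,\ \|(\mathrm{Id}-P)^{-1}\|\le2^{O(d)}$.*

*Proof.* Let $r\ge1$ and $|S|=s$. The entry $(P^ru)(S,Z)$ vanishes unless $Z$ is a set of at least $r$ sites. In that case it equals
$$\sum_{S'}\frac{\mu_{s+r}}{\mu_s}\,u(S',Z').$$
Here $S'$ ranges over the valid extensions of $S$ to the $r$ smallest sites of $Z$, and $Z'$ is the rest of $Z$.

By (3.3), the coefficients sum to at most $2^r$. Each $(S',Z')$ arises from at most $2^{d/2}$ pairs $(S,Z)$. Cauchy–Schwarz gives $\|P^r\|^2\le2^{r+d/2}$. Finally, $P^r=0$ for $r>d/2$. □

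**Lemma 6.2.** *For every $f$ of degree at most $d/2$, we have $\|\ell^\bullet-P\ell\|\le2^{O(\tau)}\delta\|\ell\|$.*

*Proof.* For $m\le\tau$, define $\Gamma_m:\mathcal V\to\mathcal V$ as follows. Its output vanishes at $Z=\emptyset$. For $Z\ne\emptyset$, $z=\min Z$ and $|S|=s$, put
$$\mu_s(\Gamma_mu)(S,Z)=\sum_{a}\ \sum_{\gamma=(S',S+a;T)}n^{-|\gamma|}\chi_T\sum_{Y\subseteq\overline\gamma}\ \sum_{Y'\subseteq Z\cap\overline\gamma}(-1)^{|Y|}u\big(S',(Z\setminus Y')\cup Y\big).$$
Here $a$ ranges over the points that use $z$, and $\gamma$ over the $a$-left middle ribbons of size $s+1+m$.

Each ribbon in (5.1) has a unique interior point $a$ using $z$. Split the ribbon by Lemma 4.4, and let $L$ be the footprint of the interior of the new left part. The conditions on the resulting pair are $L\cap\overline\gamma=\emptyset$ and $Z\subseteq L\cup\overline\gamma$. Their indicator is
$$\sum_{Y\subseteq\overline\gamma}\ \sum_{Y'\subseteq Z\cap\overline\gamma}(-1)^{|Y|}\,1[(Z\setminus Y')\cup Y\subseteq L].$$
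Indeed, the sum over $Y$ enforces disjointness, after which only $Y'=Z\cap\overline\gamma$ can contribute. Terms with $S'$ invalid cancel as before. If the new interior has $j$ points, the old one has $j+m+1$. Therefore
$$\ell^\bullet=\sum_{m+j<\tau}\Gamma_m\ell_j.\tag{6.1}$$

**The terms $m\ge1$.** In $\langle u',\Gamma_mu\rangle$, fix $s$, the position of $a$ in the ordered side $S+a$, and $Z_0=Z\setminus Y'$. The ribbons $\gamma$ then form an isomorphism-closed family with $s+1$ disjoint paths. Apply Lemma 4.1 to
$$u_1(S',Y)=(-1)^{|Y|}u(S',Z_0\cup Y),\qquad u_2(S+a,Y')=u'(S,Z_0\cup Y').$$
Here $u_2$ is set to zero unless $Y'\cap Z_0=\emptyset$, the set $Z_0\cup Y'$ is nonempty, and $a$ uses its least element.

At most $n$ points use a given site or value. Hence
$$\sum_{Z_0}\|u_1\|_2^2\le\frac{9^\tau\|u\|^2}{\mu_{s+1}},\qquad\sum_{Z_0}\|u_2\|_2^2\le\frac{4^\tau n\|u'\|^2}{\mu_s}.$$
Use Cauchy–Schwarz over $Z_0$ and the identity $n\mu_{s+1}=2^s\mu_s$. Summing over $s$ and the position of $a$ gives
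$$\|\Gamma_m\|\le2^{O(\tau)}\delta^m.\tag{6.2}$$

**The term $m=0$.** Now $S'=S+a$, and $\gamma$ has arbitrary edges. So
$$(\Gamma_0u)(S,Z)=\frac{2^s}n\sum_{a\text{ using }z}u\big(S+a,\,Z\setminus\overline{\{a\}}\big).$$
If $z$ is a site, then $Z$ contains no values, and this is $(Pu)(S,Z)$. If $z$ is a value, there are at most $k$ summands, and
$$\mu_s(\Gamma_0u)(S,Z)^2\le\frac{2^sk}n\sum_a\mu_{s+1}\,u\big(S+a,\,Z\setminus\overline{\{a\}}\big)^2.$$
Each entry of $u$ occurs here for at most $d$ pairs $(S,Z)$. Thus $\|\Gamma_0-P\|\le2^{O(d)}\delta$ by (2.1). In particular, (6.2) also holds for $m=0$.

Finally, extend (6.1) to all $m,j\le\tau$. By (6.2) and Lemma 5.1, the error has norm at most $2^{O(\tau)}\delta^\tau\|f\|_2\le2^{O(\tau)}\delta\|\ell\|$. The extended sum is $\sum_m\Gamma_m\ell$, which is within $2^{O(\tau)}\delta\|\ell\|$ of $P\ell$. □

### 6.2. Last step

Call $f$ **normal** if $\ell(\cdot,\emptyset)$ is harmonic on every $\Omega_I$. For normal $f$, we have $P\ell^\circ=0$.

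**Lemma 6.3.** *Every $f$ of degree at most $d/2$ can be made normal by subtracting multiples of Totality axioms, each of degree at most $d/2$.*

*Proof.* A left ribbon $(A,S;T)$ with nonempty interior has $|A|>|S|$. So $\ell(S,\emptyset)-f(S)$ depends only on coefficients of $f$ of degree greater than $|S|$.

Proceed through $s=d/2,\dots,1$. For each $I$ of size $s$, write $\ell(\cdot,\emptyset)=h+\sum_{i\in I}p_i$ on $\Omega_I$, where $h$ is harmonic and $p_i$ is a function on $\Omega_{I-i}$. Subtract
$$\sum_{i\in I}[p_i]_{I-i}\Big(\sum_vx_{iv}-1\Big)$$
from $f$. This replaces $\ell(\cdot,\emptyset)$ by $h$ on $\Omega_I$. It leaves $\ell(\cdot,\emptyset)$ unchanged on every other site set of size at least $s$. □

*Proof of Theorem 2.* The functional $\widetilde E$ respects the axioms, so the operation in Lemma 6.3 does not change $\widetilde Ef^2$. We may therefore assume that $f$ is normal. Then $P\ell=P\ell^\bullet$, and Lemmas 6.1 and 6.2 give
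$$\|\ell^\bullet\|\le2^{O(\tau)}\delta\|\ell\|.$$
By Lemmas 5.2 and 5.1,
$$\mathcal L(f^2)\ge\tfrac12\|\ell^\circ\|^2\ge\tfrac18n^{-d/2}\|f\|_2^2.$$
The polynomial $f$ has at most $2n^d$ coefficients, so Lemma 4.2 gives
$$|\widetilde Ef^2-\mathcal L(f^2)|\le2n^{-7d}\|f\|_2^2.$$
Thus $\widetilde Ef^2>0$ for every nonzero normal $f$. The constant $1$ is normal, so $\widetilde E1>0$. Dividing by $\widetilde E1$ gives the required pseudo-expectation. □

## 7. Random graphs

The next lemma adapts the trace argument of [AMP16] to allow a bias.

**Lemma 7.1.** *Let $n$ be large, $0\le\theta\le1$, and let $X$ be a random graph on $N\le n^2$ vertices. Suppose that $|\mathbb E\prod_{e\in F}X_e|\le\theta^{|V(F)|}$ for every nonempty set $F$ of vertex pairs. With probability at least $1-n^{-\log n}$,*
$$\lambda_{\lfloor\log n\rfloor}(X)\le O(\log^6n)\cdot\Lambda,\qquad\Lambda=\max\{\sqrt N,\theta N\}.$$

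*Proof.* Fix a shape $\alpha=(F,U,V)$ with $t\le\log n$ vertices. Put $s=s(\alpha)$ and $r=|U\cap V|$. If $t=s$, then $M_\alpha(X)$ is a signed permutation matrix, so assume $t>s$. Choose $s$ disjoint $U$–$V$ paths, exactly $r$ of them trivial. They show that $t-r\le2(t-s)$.

Color the vertices of $X$ uniformly at random by the $t-r$ vertices of $\alpha$ outside $U\cap V$. Let $M'$ retain the embeddings that send each such vertex to its own color. Then $M_\alpha(X)$ is $(t-r)^{t-r}$ times the average of $M'$.

Fix a coloring. The trace of $(M'M'^\top)^q$ is a sum over cyclic sequences of $2q$ embeddings that agree alternately on $V$ and on $U$. Distinct vertices of $\alpha$ have disjoint sets of images. There are at most $(2q)^{2q(t-r)}$ patterns of equalities among the images.

Give an image vertex cost $1$ if it meets an edge used an odd number of times, and cost $2$ otherwise. By hypothesis, a pattern of total cost $C$ contributes at most $\Lambda^C$ to the expected trace. We bound $C$ in three parts.

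- Take a vertex outside $U\cup V$ and off the paths. It is not isolated, so any image used only once has cost $1$. Its images cost at most $2q$ in total.
- A vertex of $U\cup V$ off the paths has at most $q$ images. They cost at most $2q$.
- The images of a path with $l$ edges form a connected graph, with total edge multiplicity $2ql$. Take a rooted spanning tree. Each non-root vertex costs at most the multiplicity of its parent edge. So the cost is at most $2ql+2$.

Hence $C\le2q(t-s)+2s$. By the triangle inequality over colorings,
$$\big(\mathbb E\|M_\alpha(X)\|^{2q}\big)^{1/(2q)}\le(2qt)^{2(t-s)}\Lambda^{t-s+s/q}.$$
Take $q=\lceil\log^2n\rceil$, so that $\Lambda^{s/q}\le4$. The norm exceeds four times this bound with probability at most $4^{-2q}$. A union bound over the at most $2^{\log^2n}$ shapes finishes the proof. □

*Proof of Theorem 1.* We may assume $c\epsilon^2\log n\ge2$. For small $c$, this makes $n$ large and makes $n^{\epsilon/6}$ exceed the polylogarithmic factors below. Write $\lambda=\lambda_{\lfloor\log n\rfloor}$. Lemma 7.1 with zero bias gives $\lambda(G)\le O(\log^6n)\sqrt n$, except with probability $n^{-\log n}$.

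A biased $H$ need not satisfy the hypothesis of the lemma. We hide it in a larger graph, in the spirit of quiet planting [BBK+21].

Let $m=\lceil2\log^2n\rceil$, and choose independent uniform signs $\sigma_{ia}$ for $(i,a)\in[k]\times[m]$. Given $\sigma$, let $H'$ have independent edges with
$$\mathbb E\big[H'_{(i,a),(j,b)}\mid\sigma\big]=\sigma_{ia}\sigma_{jb}\,\mathbb EH_{ij}.$$
The expectation of $\prod_{e\in F}H'_e$ vanishes unless all degrees in $F$ are even. In that case $|F|\ge|V(F)|$, so its absolute value is at most $\theta^{|V(F)|}$. Except with probability $n^{-\log n}$, Lemma 7.1 now gives
$$\lambda(H')\le O(\log^8n)\,n^{1/2-\epsilon/2}.\tag{7.1}$$

Except with probability $k2^{-m}\le n^{-\log n}$, every $i$ has a copy with $\sigma_{ia}=1$. The first such copies induce a graph with the law of $H$. So with probability at least $1-2n^{-\log n}$, $H$ is an induced subgraph of a graph $H'$ satisfying (7.1).

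Then $\lambda(H')\lambda(G)\le n^{1-\epsilon/3}$. Apply Theorem 2 with $\epsilon/3$, noting that $2\tau\le\log n$ for small $c$. Restrict the resulting pseudo-expectation to the sites of $H$.

For a deterministic $H$ with $k\le n^{1/2-\epsilon}$, take $\theta=1$. A suitable $H'$ occurs with positive probability, so it exists. The event required of $G$ does not depend on $H$, which proves the simultaneous statement. □

## 8. Upper bounds

**Lemma 8.1.** *Let $\alpha$ be the complete bipartite graph $K_{r,r}$, with its two parts as $U$ and $V$. If $\mathrm{Ind}(H,G)$ has a degree-$2r$ pseudo-expectation, then $\|M_\alpha(H)\|\le\|M_\alpha(G)\|$.*

*Proof.* Take unit vectors $y,y'$ with $y^\top M_\alpha(H)y'=\|M_\alpha(H)\|$. Put $\zeta_{\mathbf v}=\sum_{\mathbf i}y_{\mathbf i}\prod_{l\le r}x_{i_lv_l}$, and define $\zeta'$ from $y'$ in the same way. The axioms give
$$\widetilde E\|\zeta\|_2^2=\widetilde E\|\zeta'\|_2^2=1,\qquad\widetilde E\,\zeta^\top M_\alpha(G)\zeta'=y^\top M_\alpha(H)y'.$$
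The polynomial $\frac12\|M_\alpha(G)\|(\|\zeta\|_2^2+\|\zeta'\|_2^2)-\zeta^\top M_\alpha(G)\zeta'$ is a sum of squares, which proves the claim. □

*Proof of Theorem 3.* By duality, it suffices to rule out pseudo-expectations.

**(1)** The Rayleigh quotient $\mathbf1^\top H\mathbf1/k$ has mean $(2q-1)(k-1)$ and variance at most $2$. W.h.p. $\|G\|=(2+o(1))\sqrt n$ [FK81]. Apply Lemma 8.1 with $r=1$.

**(2)** We condition on a few vertices, as is done for cliques in [AKS98, FK03]. Passing to an induced subgraph, assume $k=\lceil n^{1-\epsilon}\rceil$. Let $r=\lceil\epsilon\log n+3\log\log n\rceil$, and suppose a degree-$(2r+2)$ pseudo-expectation exists.

By Totality, $\widetilde Ex_A>0$ for some valid $A$ with site set $[r]$. Let $K_A$ be the principal submatrix of $H\otimes G$ on the points $a\notin A$ with $A+a$ valid. For $\zeta_a=x_Ax_a$, the axioms give
$$\widetilde E\|\zeta\|_2^2=(k-r)\widetilde Ex_A,\qquad\widetilde E\,\zeta^\top K_A\zeta=(k-r)(k-r-1)\widetilde Ex_A.$$
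Thus $\|K_A\|\ge k-r-1$.

Now fix a matching $A$ on $[r]$, and expose the edges meeting its sites and values. Suppose $A$ is valid. Classify the other sites, and the other values, by their adjacency vectors in $\{\pm1\}^r$. Then $K_A$ is a $2^r\times2^r$ block matrix with blocks $H_{\pi\rho}\otimes G_{\pi\rho}$.

We have $k/2^r=n^{\Omega(1)}$. By Chernoff bounds, every class has at most twice its expected size, except with probability $e^{-n^{\Omega(1)}}$. A random sign matrix with both dimensions at most $M$ has norm $O(\sqrt M)$, except with probability $e^{-M}$. So all blocks have norm $O(\sqrt{kn}/2^r)$, except with probability $e^{-n^{\Omega(1)}}$.

Multiplying the blocks $H_{\pi\rho}$ symmetrically by independent signs preserves the law of $H$. For fixed symmetric $D\times D$ matrices $X_l$ and independent uniform signs $\xi_l$, we have [Tro12]
$$\Pr\Big[\big\|\textstyle\sum_l\xi_lX_l\big\|\ge u\Big]\le2D\exp\Big(-\frac{u^2}{2\|\sum_lX_l^2\|}\Big).$$
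Here $\|\sum_lX_l^2\|=O(kn/2^r)=O(k^2/\log^3n)$. So $\Pr[\|K_A\|\ge k/2]\le e^{-\Omega(\log^3n)}$. A union bound over the at most $n^r$ choices of $A$ gives a contradiction w.h.p.

**(3)** Let $r=\lceil1/\epsilon\rceil+2$, and take $\alpha$ as in Lemma 8.1. There are $(1-o(1))k^{r-1}$ tuples of $r$ distinct vectors with sum zero. In the corresponding rows of $M_\alpha(H)$, the entry is $1$ on the $(1-o(1))k^r$ disjoint column tuples and $0$ elsewhere. Hence
$$\|M_\alpha(H)\|\ge(1-o(1))k^{r-1/2}\ge n^{r/2+1/2}.$$
Lemma 7.1 gives $\|M_\alpha(G)\|\le n^{r/2+o(1)}$ w.h.p., so Lemma 8.1 rules out degree $2r$. □

## 9. Conclusion

The exact SoS lower bound extends from cliques to all induced patterns of size $n^{1/2-\epsilon}$, and to almost all patterns of size $n^{1-\epsilon}$. Two questions remain.

1. For random patterns of size $n^{1-\epsilon}$ with fixed $\epsilon<1/2$, the degree lies between $c\epsilon^2\log n$ and $(2\epsilon+o(1))\log n$. Is the true dependence on $\epsilon$ linear?
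2. Theorem 2 gives only a sufficient condition. Which patterns with between $\sqrt n$ and $n$ vertices can constant-degree SoS refute in $G(n,1/2)$?
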